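\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\def\f{{\bf f}}
\def\g{{\bf g}}
\def\w{{\bf w}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\bz{{\bf 0}}
\def\F{{\mathcal F}}
\def\R{{\mathbb R}}
\def\Cx{{\mathbb C}}
\def\al{\alpha}
\def\e{\epsilon}
\def\om{\omega}
\def\bl{{\boldsymbol \lambda}}
\def\bth{{\boldsymbol \theta}}
\def\bphi{{\boldsymbol \phi}}
\def\bxi{{\boldsymbol \xi}}
\def\bzeta{{\boldsymbol \zeta}}
\newcommand{\nm}[1]{\Vert #1 \Vert}
\newcommand{\IP}[2]{\langle #1 , #2 \rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Convergence of Two Time-Scale Stochastic Approximation: \\
Necessary and Sufficient Separation of the Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
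In this paper, we determine how far apart the two time scales must be for two
time-scale stochastic approximation (TTSSA) to converge.
The setting is that of Vidyasagar \cite{MV26}: the equations are nonlinear,
the measurements may be biased, and their variances may grow with time.
Almost sure convergence is proved there when the ratio $\al_t/\beta_t$ of the
step sizes tends to zero.
We replace this hypothesis by a condition that is \textit{necessary and
sufficient} for almost sure convergence over the whole class of systems,
for any prescribed bounds on the biases and variances that satisfy the
summability assumptions of \cite{MV26}.
The same condition is necessary and sufficient for boundedness of the
iterations, and when it fails, a four-dimensional linear system diverges.
The step sizes need not be monotone, and either of them may vanish over long
periods.

The condition is expressed through one scalar sequence computed from the step
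sizes, which we call the lag.
A uniform version of it covers random step sizes, and gives almost sure rates
in which the bias exponents of \cite{MV26} are doubled.
Finally, we drop the exponential stability of the slow subsystem, and show that
convergence then holds if and only if the accumulated lag is finite.
For step sizes $t^{-a}$ and $t^{-b}$ with $1/2<b<a\leq 1$, this means $2a-b>1$.
\end{abstract}

\section{Introduction}\label{sec:Intro}

\subsection{Problem Statement}

This paper is concerned with finding a common zero of two maps
$\f : \R^d\times\R^l \to \R^d$ and $\g : \R^d\times\R^l\to\R^l$ from noisy
measurements.
The \textbf{Two Time-Scale Stochastic Approximation (TTSSA)} algorithm of
Borkar \cite{Borkar97} is
\begin{equation}\label{eq:alg}
\bth_{t+1} = \bth_t + \al_t \y_{t+1}, \quad
\bphi_{t+1} = \bphi_t + \beta_t \z_{t+1},
\end{equation}
with step sizes $\al_t,\beta_t \geq 0$ and measurements
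\begin{equation}\label{eq:meas}
\y_{t+1} = \f(\bth_t,\bphi_t) + \x_t + \bxi_{t+1}, \quad
\z_{t+1} = \g(\bth_t,\bphi_t) + \w_t + \bzeta_{t+1}.
\end{equation}
All processes are adapted to a filtration $\{\F_t\}$, the initial point is
square integrable, and $E_t$ stands for $E(\,\cdot\,|\F_t)$.
The vectors $\x_t,\w_t$ are the biases, while
$E_t(\bxi_{t+1}) = \bz$ and $E_t(\bzeta_{t+1})=\bz$.
Norms are Euclidean.

Our question is the following.
Given bounds on the biases and variances, for which pairs of sequences
$\{\al_t\},\{\beta_t\}$ is \eqref{eq:alg} guaranteed to converge almost surely?

\subsection{Overview of Stochastic Approximation}

With one time scale, the answer goes back to Robbins and Monro \cite{RM51}.
For unbiased errors of bounded variance, the conditions are
$\sum\al_t=\infty$ and $\sum\al_t^2<\infty$.
Their sharpness, and their analogs for other moments, are discussed in
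\cite{Nguyen26}.
Biased errors with growing variance appear already in \cite{KW52}.

Convergence can be proved by comparing the iterations with an ODE, in which
case boundedness needs its own argument \cite{BM00}.
Alternatively, one can turn a Lyapunov function into an almost supermartingale
\cite{Glad65,RS71,MV23,KV24}.
This second method yields boundedness and convergence together, and for one time
scale it does not require exponential stability.
It is the method used here.

\subsection{Introduction to TTSSA}\label{ssec:TTSSA}

TTSSA is meant for problems in which the fast equation
$\dot{\bphi} = \g(\bth,\bphi)$ has a stable equilibrium $\bl(\bth)$ for each
frozen $\bth$, and the slow equation $\dot{\bth} = \f(\bth,\bl(\bth))$ is stable.
In order that $\bphi_t$ keep up with $\bl(\bth_t)$, one customarily assumes that
\begin{equation}\label{eq:ratio}
\al_t/\beta_t \to 0 .
\end{equation}

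Some condition of this kind is needed, even for boundedness.
Take $f(\theta,\phi) = 3\theta-4\phi$ and $g(\theta,\phi)=\theta-\phi$, so that
$\lambda(\theta)=\theta$ and the slow equation is $\dot\theta=-\theta$.
With $\al_t=\beta_t=1/(t+2)$, no errors, and $(\theta_0,\phi_0)=(2,1)$, we get
$\theta_t = 2\phi_t = t+2$.
In particular, Conclusion 1 of \cite[Theorem 4]{MV26}, which asserts
boundedness without any separation, needs an additional hypothesis.

On the other hand, \eqref{eq:ratio} excludes many reasonable schemes.
It fails for alternating updates and for nested loops, in which $\beta_t=0$
whenever $\al_t>0$.
It also fails as soon as the fast update is skipped infinitely often.

\subsection{Literature Review}

The closest work is \cite{MV26}.
It combines the composite Lyapunov function of Saberi and Khalil \cite{SK84}
with the Robbins-Siegmund theorem, and obtains almost sure convergence and
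rates under \eqref{eq:ratio}.
In \cite{Borkar97}, convergence is proved under \eqref{eq:ratio} and a
boundedness hypothesis.
Boundedness is deduced from scaled ODEs in \cite{LB17}, and for Markovian noise
in \cite{MCLZ26}, again under \eqref{eq:ratio}.
Sufficient conditions are also known for particular irregular schemes, such as
slow updates at increasingly spaced epochs \cite{BB97} and asynchronous
updates \cite{PL12}.

For regular step sizes, rates have been studied in detail.
Asymptotic results are given in \cite{KT04,MP06}, and mean-square bounds in
\cite{Doan23,HLZ24,Chandak25,SA26a}.
A constant ratio $\al_t/\beta_t$ can suffice, but it has to be chosen in terms of
the system \cite{HKM24,Chandak25}.
The condition $\sum\al_t^2/\beta_t<\infty$ occurs as a sufficient condition in
\cite{Doan23}.
Nonexpansive slow maps are treated in \cite{Chandak25b,SA26b}, and the latter
paper shows how the tracking error limits the rate.
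We know of no earlier necessary and sufficient condition on general pairs of
step size sequences.

Several of our tools have antecedents elsewhere.
Time-varying weights are a standard way to construct strict Lyapunov functions
\cite{MM09}.
Bounds on the proportion of time spent in an unstable mode are familiar for
switched systems \cite{ZHYM01}.
Using subharmonicity to bound matrix products from below is an idea of Herman
\cite{Herman83}.
Almost sure rates are extracted from weighted almost supermartingales in
\cite{LY22,KV24}.

\section{Overview of the Paper}

\subsection{Contributions of the Paper}

We associate with the step sizes a \textbf{lag} $p_t\in(0,1]$, which is a smoothed
version of $\al_t/(\al_t+\beta_t)$; see \eqref{eq:p}.
For $s\leq t$ and $\e>0$, define
\begin{equation}\label{eq:AL}
A_{s,t} := \sum_{k=s}^{t-1}\al_k, \quad
\Lambda_{s,t} := \sum_{k=s}^{t-1}\al_k p_{k+1}, \quad
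\Xi_s(\e) := \sup_{t\geq s}\,(\Lambda_{s,t}-\e A_{s,t}).
\end{equation}
These are the elapsed slow time, the accumulated lag, and the excess lag.
Our contributions are as follows.
\begin{itemize}
\item For the systems and errors of \cite{MV26}, Theorem \ref{thm:main} gives a
necessary and sufficient condition for almost sure convergence.
It shows that boundedness for a family of \textit{linear} systems already
implies convergence for all the \textit{nonlinear} ones.
\item Theorem \ref{thm:bv} puts the condition in a simple form for unbiased
errors with bounded variance.
\item Theorem \ref{thm:unif} identifies the weakest condition that can replace
\eqref{eq:ratio} in \cite[Theorem 4]{MV26} regardless of the error bounds.
It permits random step sizes and improves the rates of \cite[Theorem 6]{MV26}.
\item Theorem \ref{thm:weak} removes the exponential stability of the slow
subsystem.
Here \eqref{eq:ratio} turns out to be insufficient, and we find the exact
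condition.
\end{itemize}
The table summarizes the resulting hierarchy.
Conditions involving $\e$ are required for every $\e>0$, and the standing
hypotheses are given in the theorems.
\begin{center}
\begin{tabular}{lll}
\hline
Slow subsystem & Errors & Exact condition \\
\hline
exponentially stable & none & $\Lambda_{0,t} = o(A_{0,t})$ \\
exponentially stable & unbiased, bounded variance & $\Xi_s(\e)=o(\log s)$ \\
exponentially stable & all summable bounds & $\Xi_s(\e)=O(1)$ \\
strict Lyapunov function only & any given summable bounds &
$\Lambda_{0,\infty}<\infty$ \\
\hline
\end{tabular}
\end{center}
Necessity always refers to a guarantee over the whole class.
An individual system may of course converge under less.

\subsection{Organization of the Paper}

Section \ref{sec:Prelim} collects the tools, and Section \ref{sec:Main} states
and then proves the theorems.
The proofs rest on two ideas.
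\begin{itemize}
\item For sufficiency, we let the weight of the fast Lyapunov function vary with
the lag.
The decrease obtained during fast updates is thereby saved, and is spent when
the slow variable moves.
\item For necessity, we embed stable linear systems in a family that depends
analytically on a parameter.
One unstable member of the family is a positive system, whose growth is easy to
estimate.
Jensen's inequality transfers the part of this growth that is caused by the lag
to the stable members.
\end{itemize}

\section{Preliminaries}\label{sec:Prelim}

\subsection{Convergence Theorems for Stochastic Processes}

\begin{theorem}[Robbins-Siegmund \cite{RS71}]\label{thm:RS}
Let $Y_t,f_t,g_t,h_t$ be nonnegative adapted processes such that
$E_t(Y_{t+1})\leq(1+f_t)Y_t+g_t-h_t$, and $\sum(f_t+g_t)<\infty$ almost surely.
Then, almost surely, $Y_t$ has a finite limit and $\sum h_t<\infty$.
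\end{theorem}

We need a variant in which periods of growth are offset by periods of decay.

\begin{lemma}\label{lem:RS}
Let $Z_t,r_t,h_t\geq0$ and $k_t\in\R$ be adapted, and suppose that
\[
E_t(Z_{t+1}) \leq (e^{k_t}+r_t)Z_t + r_t - h_t .
\]
Suppose that $\sum r_t<\infty$ and $\sup_{s\leq t}\sum_{j=s}^{t-1}k_j<\infty$
almost surely.
Then, almost surely, $Z_t$ is bounded, $\sum h_t<\infty$, and
$\liminf Z_t=0$ implies $Z_t\to0$.
\end{lemma}

\begin{proof}
Let $H_t:=\max_{0\leq s\leq t}\sum_{j=s}^{t-1}k_j$.
This process is almost surely bounded, and $H_{t+1}=\max\{0,H_t+k_t\}$ is
$\F_t$-measurable.
Hence $Y_t:=e^{-H_t}Z_t$ satisfies
\[
E_t(Y_{t+1})\leq(1+r_te^{H_t})Y_t+r_t-e^{-H_{t+1}}h_t .
\]
All three claims follow from Theorem \ref{thm:RS} and the boundedness of $H_t$.
\end{proof}

\subsection{Assumptions on the Singularly Perturbed System}

\begin{enumerate}
\item[(A)] The maps $\f,\g$ are globally Lipschitz.
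There is a globally Lipschitz $\bl:\R^d\to\R^l$ with $\g(\bth,\bl(\bth))=\bz$
for all $\bth$, and $\f(\bz,\bl(\bz))=\bz$.
\item[(VF)] There are a function $V_F$ with globally Lipschitz gradient and
constants $a_F,b_F,c_F>0$ such that, for all $\bth,\bphi$,
\begin{gather*}
a_F\nm{\bphi-\bl(\bth)}^2\leq V_F(\bth,\bphi)\leq b_F\nm{\bphi-\bl(\bth)}^2,\\
\IP{\nabla_{\bphi}V_F(\bth,\bphi)}{\g(\bth,\bphi)}\leq-c_F\nm{\bphi-\bl(\bth)}^2 .
\end{gather*}
\item[(VS)] There are a function $V_S$ with globally Lipschitz gradient and
constants $a_S,b_S>0$ such that
$a_S\nm{\bth}^2\leq V_S(\bth)\leq b_S\nm{\bth}^2$, and
\[
\psi(\bth):=-\IP{\nabla V_S(\bth)}{\f(\bth,\bl(\bth))}>0
\quad\mbox{for all }\bth\neq\bz .
\]
\item[(E)] There is a $\kappa>0$ such that $\psi\geq\kappa V_S$.
\end{enumerate}

\begin{definition}
The system $(\f,\g)$ is \textbf{weakly admissible} if (A), (VF) and (VS) hold,
and \textbf{admissible} if (E) holds as well.
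\end{definition}

Every system considered in \cite{MV26} is admissible, with $\kappa=c_S/b_S$ in
the notation used there.
We measure the distance to the solution $(\bz,\bl(\bz))$ by
\[
u_t := \big(\nm{\bth_t}^2+\nm{\bphi_t-\bl(\bth_t)}^2\big)^{1/2}.
\]

\subsection{The Lag of a Pair of Step Size Sequences}

From now on we assume that
\begin{equation}\label{eq:steps}
\al_t,\beta_t\in[0,1/2],\quad \al_t\to0,\quad\beta_t\to0,\quad
\sum_{t=0}^\infty\al_t=\infty .
\end{equation}
For deterministic step sizes, the bound $1/2$ only amounts to discarding finitely
many iterations.
We often use the inequality $1-x\geq e^{-2x}$ for $x\in[0,1/2]$.
The \textbf{lag} is
\begin{equation}\label{eq:p}
p_t:=\sum_{k=t}^\infty\frac{\al_k}{1+\al_k}\prod_{j=t}^{k-1}\frac{1-\beta_j}{1+\al_j}.
\end{equation}
The series telescopes to $1$ when all $\beta_j$ are zero.
Hence $0<p_t\leq1$ in general.
Moreover,
\begin{equation}\label{eq:prec}
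(1+\al_t)p_t=\al_t+(1-\beta_t)p_{t+1},
\end{equation}
and in particular $p_{t+1}\geq p_t-\al_t$.
Since $p_t$ depends on future step sizes, we also introduce its causal
counterpart $q_t\in(0,1]$, defined by
\begin{equation}\label{eq:qrec}
q_0=1,\quad(1+\al_t)q_{t+1}=\al_t+(1-\beta_t)q_t .
\end{equation}
Recall \eqref{eq:AL}, and let $\Lambda'_{s,t}:=\sum_{k=s}^{t-1}\al_kq_k$.

\begin{lemma}\label{lem:lag}
For all $s\leq t$ and $\e>0$, the following hold.
\begin{enumerate}
\item[(a)] $\Lambda_{s,t}\leq2(1+\Lambda'_{s,t})$ and
$\Lambda'_{s,t}\leq2(1+\Lambda_{s,t})$.
\item[(b)] $\Lambda_{s,t}\leq\e(1+A_{s,t})+\sum_{k=s}^{t-1}(\al_k-\e\beta_k)^+$.
\item[(c)] If $\beta_k=0$ for $s\leq k<t$, then $\Lambda_{s,t}\geq A_{s,t}/2-1$.
\item[(d)] If all $\al_k$ are positive and $\al_k/(\al_k+\beta_k)$ is
nonincreasing, then $\Lambda_{0,\infty}<\infty$ if and only if
$\sum\al_k^2/(\al_k+\beta_k)<\infty$.
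\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:prec} and \eqref{eq:qrec},
\[
\frac{\al_k}{1+\al_k}(p_{k+1}-q_k)=p_{k+1}q_{k+1}-p_kq_k .
\]
The sum of the right side over $[s,t)$ lies in $[-1,1]$, which gives (a).

Next, write \eqref{eq:prec} as $\al_kp_k+\beta_kp_{k+1}=\al_k+p_{k+1}-p_k$.
Summing gives $\sum\beta_kp_{k+1}\leq1+A_{s,t}$.
Since $\al_kp_{k+1}\leq\e\beta_kp_{k+1}+(\al_k-\e\beta_k)^+$, this proves (b).
In case (c), the same identity gives $\sum\al_kp_k\geq A_{s,t}-1$, and we use
$p_{k+1}\geq p_k-1/2$.

For (d), let $\varrho_k:=\al_k/(\al_k+\beta_k)$.
Then $q_{k+1}$ is a convex combination of $q_k$ and $\varrho_k$, and $p_k$ is a
weighted average of $\varrho_j$, $j\geq k$.
Therefore $p_{k+1}\leq\varrho_k\leq q_k$, and (d) follows from (a).
\end{proof}

For $N\geq1$, define the \textbf{amplification factors}
\begin{equation}\label{eq:Gamma}
\Gamma_{s,t}(N):=\exp\big(N\Lambda_{s,t}-A_{s,t}/N\big),\quad
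G_s(N):=\sup_{t\geq s}\Gamma_{s,t}(N)=\exp\big(N\,\Xi_s(N^{-2})\big).
\end{equation}
Clearly $\Gamma_{r,t}=\Gamma_{r,s}\Gamma_{s,t}$.
Thus $G_s(N)$ is finite either for all $s$ or for none.
Also, for $m\geq1$,
\begin{equation}\label{eq:Gprop}
\begin{split}
\Gamma_{s,t}(N)^m&\leq\Gamma_{s,t}(mN),\\
G_s(N)&=\max\{1,\Gamma_{s,s+1}(N)G_{s+1}(N)\}\leq e^{N\al_s}G_{s+1}(N).
\end{split}
\end{equation}

\subsection{Amplification in a Family of Linear Systems}\label{ssec:test}

Identify $\R^2$ with $\Cx$, and consider
\begin{equation}\label{eq:test}
f(\theta,\phi)=\mu\theta+K(\theta-\phi),\quad g(\theta,\phi)=\theta-\phi,
\qquad\theta,\phi\in\Cx .
\end{equation}
We call this a \textbf{test system} if $K>0$ and $\operatorname{Re}\mu<0$.
Test systems are admissible, and satisfy all the assumptions of \cite{MV26},
with $\lambda(\theta)=\theta$, $V_S=|\theta|^2$ and $V_F=|\phi-\theta|^2$.

Let the step sizes be deterministic, and define the output
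\[
Y_t:=\theta_t+Kp_t(\theta_t-\phi_t).
\]
For any $\mu\in\Cx$, let $P^S_{s,t}(\mu)$ and $P^F_{s,t}(\mu)$ be the values of
$Y_t$ when \eqref{eq:alg} is run without errors from $(\theta_s,\phi_s)=(1,0)$
and $(0,-1)$ respectively.
Both are polynomials in $\mu$.

\begin{lemma}\label{lem:amp}
Given $N\geq1$, let $K:=2e^N$ and $\delta:=1/(N(4K+2))$.
There is a probability measure $\pi$ on the line $\operatorname{Re}\mu=-\delta$
such that, for all $s\leq t$,
\[
\pi\big\{|P^S_{s,t}|\geq\tfrac13\Gamma_{s,t}(N)\big\}\geq\delta/2,\quad
\pi\big\{|P^F_{s,t}|\geq\tfrac13p_s^2\,\Gamma_{s,t}(N)\big\}\geq\delta/2 .
\]
\end{lemma}

\begin{proof}
Let $(P,y)$ be either $(P^S_{s,t},1)$ or $(P^F_{s,t},p_s)$.
Write $A=A_{s,t}$ and $\Lambda=\Lambda_{s,t}$, and define the rational function
\[
Q(\mu):=\frac{P(\mu)}{3Ke^{4KA}\prod_{k=s}^{t-1}(1+\al_k\mu)} .
\]

\textit{Step 1: $|Q|\leq1$ on the half-plane $\operatorname{Re}\mu\geq-\delta$.}
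On this half-plane,
\begin{equation}\label{eq:mod}
|1+\al_k\mu|\geq1-\delta\al_k\geq\max\{1/2,e^{-2\delta\al_k}\}.
\end{equation}
Let $n_k:=\max\{|\theta_k|,|\phi_k|\}$.
Since $\phi_{k+1}$ is a convex combination of $\theta_k$ and $\phi_k$,
\[
n_{k+1}\leq\max\{|1+\al_k\mu|+2K\al_k,\,1\}\,n_k\leq e^{4K\al_k}|1+\al_k\mu|\,n_k .
\]
The claim follows because $n_s=1$ and $|Y_t|\leq3Kn_t$.

\textit{Step 2: a lower bound at $\mu=1$.}
With $\Delta_k:=\theta_k-\phi_k$, the iterations become
\[
\theta_{k+1}=\theta_k+\al_k(\theta_k+K\Delta_k),\quad
\Delta_{k+1}=(1-\beta_k)\Delta_k+\al_k(\theta_k+K\Delta_k).
\]
For both starting points, $\theta_k$ and $\Delta_k$ remain nonnegative, and
$Y_s\geq y$.
By \eqref{eq:prec} and $p_k\leq1$,
\begin{align*}
Y_{k+1}&=(1+\al_k+K\al_kp_{k+1})\theta_k
+K\big[(1+\al_k)p_k+K\al_kp_{k+1}\big]\Delta_k\\
&\geq(1+\al_k+K\al_kp_{k+1})Y_k
\;\geq\;(1+\al_k)(1+e^N\al_kp_{k+1})Y_k .
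\end{align*}
Convexity gives $1+e^Nx\geq e^{Nx}$ on $[0,1]$.
Therefore
\[
Q(1)\geq\frac{y\,e^{N\Lambda-4KA}}{3K}=:e^{-\ell},
\]
where $\ell>0$ because $\Lambda\leq A$.

\textit{Step 3: transfer to the line.}
Choose a M\"obius map of the unit disc onto $\operatorname{Re}\mu>-\delta$ that
sends $0$ to $1$.
Let $\pi$ be the image of the uniform distribution on the circle; it does not
depend on $s$ or $t$.
Composed with this map, $Q$ is rational and bounded in the disc, so it has no
pole in the closed disc.
Jensen's inequality for analytic functions now gives
\[
\int(-\log|Q|)\,d\pi\leq-\log Q(1)\leq\ell .
\]
The integrand is nonnegative.
By Markov's inequality, $|Q|\geq e^{-(1+\delta)\ell}$ on a set of measure at least
$\delta/(1+\delta)\geq\delta/2$.
On that set, \eqref{eq:mod} yields
\[
|P|\geq3Ke^{(4K-2\delta)A}e^{-(1+\delta)\ell}
=(3K)^{-\delta}y^{1+\delta}e^{(1+\delta)N\Lambda-A/N}
\geq\tfrac13y^2\,\Gamma_{s,t}(N),
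\]
where the last step uses $\delta\log(3K)\leq1$.
\end{proof}

\section{Main Results}\label{sec:Main}

\subsection{Main Theorems}

The errors are subject to the same bounds as in \cite{MV26}, with deterministic
nonnegative constants $B_{t,S},B_{t,F},M_{t,S},M_{t,F}$:
\begin{enumerate}
\item[(N1)] $\nm{\x_t}\leq B_{t,S}(1+u_t)$ and $\nm{\w_t}\leq B_{t,F}(1+u_t)$.
\item[(N2)] $E_t(\nm{\bxi_{t+1}}^2)\leq M_{t,S}^2(1+u_t^2)$ and
$E_t(\nm{\bzeta_{t+1}}^2)\leq M_{t,F}^2(1+u_t^2)$.
\end{enumerate}
A \textbf{run} is a solution of \eqref{eq:alg}--\eqref{eq:meas}, from any initial
point, with any errors that satisfy (N1) and (N2).
For $\rho\geq0$, define
\[
b_t(\rho):=\al_tB_{t,S}+p_{t+1}^\rho\beta_tB_{t,F},\quad
v_t(\rho):=\al_t^2M_{t,S}^2+p_{t+1}^\rho\beta_t^2M_{t,F}^2,
\]
and abbreviate $b_t:=b_t(0)$ and $v_t:=v_t(0)$.
We retain from \cite{MV26} the assumption
\begin{equation}\label{eq:sum}
\sum_{t=0}^\infty(b_t+v_t)<\infty .
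\end{equation}

\begin{theorem}\label{thm:main}
Fix deterministic step sizes and error bounds satisfying \eqref{eq:steps} and
\eqref{eq:sum}.
The following statements are equivalent.
\begin{enumerate}
\item For every admissible system and every run, $u_t\to0$ almost surely.
\item For every test system \eqref{eq:test} and every run, the iterations are
bounded almost surely.
\item For every $N\geq1$,
\begin{gather}
G_0(N)<\infty,\tag{C0}\\
\sup_t\sum_{s<t}b_s(1)\,\Gamma_{s+1,t}(N)<\infty,\tag{C1}\\
\sum_{s=0}^\infty v_s(1)\,G_{s+1}(N)<\infty.\tag{C2}
\end{gather}
\end{enumerate}
When they hold, every run of an admissible system also satisfies
\begin{equation}\label{eq:energy}
\sum_{t=0}^\infty\big(\al_t\nm{\bth_t}^2+\beta_t\nm{\bphi_t-\bl(\bth_t)}^2\big)<\infty
\quad\mbox{a.s.}
\end{equation}
\end{theorem}

\textbf{Remarks:}
\begin{itemize}
\item The three conditions control the initial point, the biases, and the
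variances respectively.
Without errors only (C0) remains, and it says that $\Lambda_{0,t}=o(A_{0,t})$.
\item In the example of Section \ref{ssec:TTSSA} we have $p_t\equiv1/2$, so that
(C0) fails.
\end{itemize}

The case of unbiased errors with bounded variance is the one most often
studied, and there the criterion is particularly simple.

\begin{theorem}\label{thm:bv}
Let $B_{t,S}=B_{t,F}=0$ and $M_{t,S}=M_{t,F}=M>0$.
Suppose the step sizes are deterministic and satisfy \eqref{eq:steps}, that
$\al_t+\beta_t=O(t^{-b})$ for some $b>1/2$, and that $\al_t\geq t^{-m}$ for some
$m$ and all large $t$.
Then the statements of Theorem \ref{thm:main} hold if and only if
\begin{equation}\tag{L}
\Xi_s(\e)=o(\log s)\quad\mbox{as }s\to\infty,\mbox{ for every }\e>0 .
\end{equation}
\end{theorem}

Next we ask for step sizes that work for \textit{all} error bounds satisfying
\eqref{eq:sum}.
The answer is the uniform condition
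\begin{equation}\tag{U}
\sup_s\,\Xi_s(\e)<\infty\quad\mbox{for every }\e>0 .
\end{equation}

\begin{theorem}\label{thm:unif}
In Items 1 and 2, let the system be admissible, let $\al_t,\beta_t$ be
$\F_t$-measurable, and suppose that \eqref{eq:steps}, \eqref{eq:sum} and (U)
hold almost surely.
\begin{enumerate}
\item For every run, $u_t\to0$ almost surely, and \eqref{eq:energy} holds.
\item Suppose that, for some constants $\eta>0$ and $a_0\in[0,\kappa)$, almost
surely
\begin{equation}\label{eq:rate}
\sum_{t=0}^\infty\big(t^{\eta/2}b_t+t^\eta v_t\big)<\infty,\quad
\sup_{s\leq t}\Big(\eta\log\frac{t+1}{s+1}-a_0A_{s,t}\Big)<\infty .
\end{equation}
Then $u_t^2=o(t^{-\eta})$ almost surely.
\item Conversely, suppose deterministic step sizes satisfy \eqref{eq:steps} but
not (U).
Then there are error bounds satisfying \eqref{eq:sum}, a test system, and a run
that is unbounded with positive probability.
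One can take either all biases or all variances to be zero.
\end{enumerate}
\end{theorem}

\textbf{Remarks:}
\begin{itemize}
\item By Lemma \ref{lem:lag}(b), \eqref{eq:ratio} implies (U).
Thus Item 1 contains the convergence statements of \cite[Theorems 4 and 5]{MV26}.

\item \textit{Rates.}
Suppose $B_{t,S},B_{t,F}=O(t^{-\gamma})$ and $M_{t,S},M_{t,F}=O(t^\nu)$, where
$\gamma>0$ and $0\leq\nu<1/2$.
Take $\al_t=(\log t)/t$ and $\beta_t=(\log t)^2/t$ for large $t$.
For every admissible system, Item 2 gives $u_t^2=o(t^{-\eta})$ for all
\[
\eta<\min\{2\gamma,1-2\nu\}.
\]
The range in \cite[Theorem 6]{MV26} is $\eta<\min\{\gamma,1-2\nu\}$.
The exponent $2\gamma$ cannot be increased: if $f=-\theta$, $x_t=(t+1)^{-\gamma}$
and $\theta_0=1$, then $\theta_t\geq x_t$ for all $t$.
Nor can the second condition in \eqref{eq:rate} be omitted: $f=-\theta$ and
$\al_t=a/(t+1)$ give $\theta_t\asymp t^{-a}$ even without errors.

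\item \textit{Nested loops.}
Suppose time is divided into blocks $[t_n,t_{n+1})$ over which the step sizes sum
to $\bar\al_n$ and $\bar\beta_n$, with $\bar\al_n\to0$ and
$\bar\al_n/\bar\beta_n\to0$.
The order of the updates inside a block is arbitrary.
By \eqref{eq:qrec}, $q_{t_{n+1}}\leq e^{-\bar\beta_n}q_{t_n}+\bar\al_n$.
Since $\bar\al_n=o(1-e^{-\bar\beta_n})$ and $\sum\bar\beta_n=\infty$, we get
$q_{t_n}\to0$.
Within the block, $q_t\leq q_{t_n}+\bar\al_n$.
Hence $q_t\to0$, and (U) holds by Lemma \ref{lem:lag}(a).

\item \textit{Outages.}
The conditions (C0), (L) and (U) are all different.
Let $\al_t=(t+4)^{-3/4}$ and $\beta_t=(t+4)^{-2/3}$, except that $\beta_t=0$ on one
interval $J_n\subseteq[2^n,2^{n+1})$ for each $n$.
Suppose $\ell_n:=\sum_{J_n}\al_t=O(n)$.
The dyadic interval preceding $J_j$ has slow length of order $2^{j/4}$, which
is eventually much larger than $\ell_j$.
So Lemma \ref{lem:lag}(b) gives $\Xi_s(\e)\leq C_\e+\ell_n+\ell_{n+1}$ for
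$2^n\leq s<2^{n+1}$.
Lemma \ref{lem:lag}(c) gives $\Xi_s(1/4)\geq\ell_n/4-1$ at the start of $J_n$.
Thus (C0) always holds, (L) holds exactly when $\ell_n=o(n)$, and (U) holds exactly
when $\ell_n=O(1)$.
In other words, with bounded variance an outage near time $t$ may last for
$o(t^{3/4}\log t)$ iterations, and no longer.
\end{itemize}

The last theorem dispenses with (E).

\begin{theorem}\label{thm:weak}
Fix deterministic step sizes and error bounds satisfying \eqref{eq:steps},
\eqref{eq:sum} and $\sum\al_t^2<\infty$.
The following statements are equivalent.
\begin{enumerate}
\item For every weakly admissible system and every run, $u_t\to0$ almost surely.
\item For every weakly admissible system, every error-free run is bounded.
\item $\Lambda_{0,\infty}<\infty$.
\end{enumerate}
\end{theorem}

\textbf{Remark:}
Let $\al_t=(t+4)^{-a}$ and $\beta_t=(t+4)^{-b}$ with $1/2<b<a\leq1$.
By Lemma \ref{lem:lag}(d), the criterion is $2a-b>1$.
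For instance, $a=0.7$ and $b=0.6$ satisfy the Robbins-Monro conditions and
\eqref{eq:ratio}.
Yet the proof below produces a Lipschitz system, with quadratic Lyapunov
functions for both subsystems, whose error-free iterations tend to infinity.

\subsection{Proofs of Main Theorems}

\subsubsection{Two Auxiliary Lemmas}

Write $S_t:=V_S(\bth_t)$, $F_t:=V_F(\bth_t,\bphi_t)$ and $U_t:=S_t+F_t$.
Then $U_t$ lies between two positive multiples of $u_t^2$.
Define
\[
R_{t,S}:=\al_tB_{t,S}(\sqrt{U_t}+U_t)+\al_t^2(B_{t,S}^2+M_{t,S}^2)(1+U_t),
\]
and define $R_{t,F}$ in the same way from $\beta_t,B_{t,F},M_{t,F}$.
Given $\bar h>0$, let $\chi_t$ be the indicator of $\{\al_t+\beta_t>\bar h\}$.
By \eqref{eq:steps}, $\chi_t=0$ for all large $t$.
The first lemma is the one-step estimate of \cite{MV26}, with a free weight.

\begin{lemma}\label{lem:step}
For a weakly admissible system, there are constants $c\in(0,1]$ and $C,\bar h>0$
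such that, for every $\F_t$-measurable $\om\in[0,2]$,
\begin{equation}\label{eq:step1}
\begin{split}
E_t(S_{t+1}+\om F_{t+1})\leq{}&S_t-\al_t\psi(\bth_t)+\om(1-c\beta_t)F_t\\
&+C\big[\al_t\sqrt{U_tF_t}+(\al_t^2+\chi_t)U_t+R_{t,S}+\om R_{t,F}\big].
\end{split}
\end{equation}
If the system is admissible and $0<a<\kappa$, the constants can be chosen so that
\begin{equation}\label{eq:step2}
\begin{split}
E_t(S_{t+1}+\om F_{t+1})\leq{}&(1-a\al_t)S_t+\big[\om(1-c\beta_t)+C\al_t\big]F_t\\
&+C\big[\chi_tU_t+R_{t,S}+\om R_{t,F}\big].
\end{split}
\end{equation}
Both bounds remain valid if $\bar h$ is decreased.
\end{lemma}

\begin{proof}
The gradients of $V_S$ and $V_F$ are Lipschitz, and vanish at the minimizers $\bz$
and $(\bth,\bl(\bth))$ respectively.
Hence, at $(\bth_t,\bphi_t)$ and up to constant factors, $\nm{\nabla V_S}$ and
$\nm{\f}$ are at most $\sqrt{U_t}$, while $\nm{\nabla V_F}$, $\nm{\g}$ and
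$\nm{\f-\f(\bth_t,\bl(\bth_t))}$ are at most $\sqrt{F_t}$.

A function $V$ with $L$-Lipschitz gradient satisfies
$V(x+y)\leq V(x)+\IP{\nabla V(x)}{y}+L\nm{y}^2/2$.
Apply this to $V_S$ and $V_F$, and take conditional expectations.
The terms linear in $\bxi_{t+1},\bzeta_{t+1}$ vanish, and (N1), (N2) give
\begin{align*}
E_t(S_{t+1})&\leq S_t-\al_t\psi(\bth_t)+C_1\big[\al_t\sqrt{U_tF_t}+\al_t^2U_t+R_{t,S}\big],\\
E_t(F_{t+1})&\leq(1-2c\beta_t)F_t
+C_1\big[\al_t\sqrt{U_tF_t}+\al_t^2U_t+\beta_t^2F_t+R_{t,S}+R_{t,F}\big],
\end{align*}
where $c:=\min\{1,c_F/(2b_F)\}$.
If $\bar h\leq c/C_1$, then $C_1\beta_t^2\leq c\beta_t+C_1\chi_t$.
This proves \eqref{eq:step1}.

For \eqref{eq:step2}, use $\psi(\bth_t)\geq\kappa S_t$ together with
\[
C\sqrt{U_tF_t}\leq\frac{\kappa-a}{2}U_t+\frac{C^2}{2(\kappa-a)}F_t,\quad
C\al_t^2\leq\frac{\kappa-a}{2}\al_t+C\chi_t .
\]
The second inequality holds once $\bar h$ is small enough.
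Finally, enlarge $C$.
\end{proof}

The second lemma says that the power of the lag in (C1) and (C2) is immaterial.
This is what makes the upper and lower bounds meet.

\begin{lemma}\label{lem:power}
Assume \eqref{eq:sum}.
For $\rho>0$, let (C1)$_\rho$ and (C2)$_\rho$ denote (C1) and (C2) with $b_s(\rho)$
and $v_s(\rho)$ in place of $b_s(1)$ and $v_s(1)$, required for all $N\geq1$.
Then neither condition depends on $\rho$.
\end{lemma}

\begin{proof}
Let $m>1$.
Since $p_t\leq1$, the condition for $\rho$ implies the one for $m\rho$.
Conversely, H\"older's inequality with the weights $\al_sB_{s,S}$ and
$\beta_sB_{s,F}$, followed by \eqref{eq:Gprop}, gives
\[
\sum_{s<t}b_s(\rho)\Gamma_{s+1,t}(N)\leq
\Big(\sum_{s}b_s\Big)^{1-1/m}\Big(\sum_{s<t}b_s(m\rho)\Gamma_{s+1,t}(mN)\Big)^{1/m}.
\]
The same inequality holds with $v_s$ and $G_{s+1}$ in place of $b_s$ and
$\Gamma_{s+1,t}$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}

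Statement 1 implies Statement 2, because test systems are admissible.

\medskip\noindent
\textbf{Statement 3 implies Statement 1 and \eqref{eq:energy}.}
Take $a:=\kappa/2$ in Lemma \ref{lem:step}, and let $\rho:=c/2$.
It suffices to consider $t$ beyond a large deterministic time, so that
$\chi_t=0$.

\textit{Step 1: the weight.}
We claim that there is a constant $K$ such that, for large $t$,
\begin{equation}\label{eq:weight}
p_{t+1}^\rho(1-c\beta_t)+(C+a)\al_t\leq p_t^\rho(1+K\al_tp_{t+1}).
\end{equation}
We have $1-c\beta_t\leq e^{-2\rho\beta_t}\leq(1-\beta_t)^\rho$.
So \eqref{eq:prec} and the concavity of $x^\rho$ give
\[
p_{t+1}^\rho(1-c\beta_t)\leq\big(p_t-\al_t(1-p_t)\big)^\rho
\leq p_t^\rho-\al_t\,\rho\,p_t^{\rho-1}(1-p_t).
\]
Choose $\bar p\in(0,1)$ such that $\rho p^{\rho-1}(1-p)\geq C+a$ for
$0<p\leq\bar p$.
If $p_t\leq\bar p$, then \eqref{eq:weight} follows at once.
If $p_t>\bar p$, then $p_{t+1}\geq p_t-\al_t\geq\bar p/2$ for large $t$, and
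\eqref{eq:weight} holds with $K:=2(C+a)/\bar p^2$.

\textit{Step 2: the Lyapunov function.}
Let $N:=\max\{1,K,2/a\}$ and $G_t:=G_t(N)$, which is finite by (C0).
Define
\[
W_t:=S_t+p_t^\rho F_t,\quad Z_t:=G_tW_t+F_t .
\]
Then $W_t\leq U_t\leq Z_t\leq2G_tU_t$.
Apply \eqref{eq:step2} with $\om=p_{t+1}^\rho+1/G_{t+1}$, multiply by $G_{t+1}$,
and use \eqref{eq:weight}.
This gives
\[
E_t(Z_{t+1})\leq G_{t+1}\big[(1+K\al_tp_{t+1})W_t-a\al_tU_t\big]
+(1-c\beta_t)F_t+CR_t,
\]
where $R_t:=G_{t+1}(R_{t,S}+p_{t+1}^\rho R_{t,F})+R_{t,F}$.
By the choice of $N$, the bracket is at most
$\Gamma_{t,t+1}(N)W_t-(a/2)\al_tU_t$.
By \eqref{eq:Gprop}, $\Gamma_{t,t+1}(N)G_{t+1}\leq G_t\leq e^NG_{t+1}$.
Hence, with $\e:=ae^{-N}/8$,
\begin{equation}\label{eq:Z}
E_t(Z_{t+1})\leq(1-2\e\al_t)Z_t-c\beta_tF_t+CR_t .
\end{equation}

\textit{Step 3: the residual.}
Let $m_t:=G_{t+1}^2b_t(\rho)$.
From $G_{t+1}\sqrt{U_t}\leq1+G_{t+1}^2U_t$ and $G_{t+1}\geq1$, we obtain
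\begin{equation}\label{eq:R}
R_t\leq2m_tZ_t+r_t(1+Z_t),\quad
r_t:=3b_t+b_t^2+m_tb_t+v_t+G_{t+1}v_t(\rho).
\end{equation}
Divide time into consecutive blocks $I=[i,j)$ with $1\leq A_{i,j}\leq2$.
For $s\in I$ and $n\geq j$, \eqref{eq:Gamma} and \eqref{eq:Gprop} give
\[
G_{s+1}^4\leq G_{s+1}(4N)\leq e^{8N}G_j(4N),\quad
\Gamma_{j,n}(4N)\leq e^2\,\Gamma_{s+1,n}(4N).
\]
Therefore
\[
\sum_{s\in I}b_s(\rho)G_{s+1}^4\leq
e^{8N+2}\sup_n\sum_{s<n}b_s(\rho)\Gamma_{s+1,n}(4N)=:C_2,
\]
and $C_2<\infty$ by (C1) and Lemma \ref{lem:power}.
By the Cauchy-Schwarz inequality,
$\sum_{s\in I}m_s\leq(C_2\sum_{s\in I}b_s)^{1/2}$, which tends to zero along the
sequence of blocks.

This has two consequences.
First, $m_t$ is bounded, so that $\sum r_t<\infty$ by \eqref{eq:sum}, (C2) and
Lemma \ref{lem:power}.
Second, $k_t:=2Cm_t-\e\al_t$ has a negative sum over all but finitely many blocks,
and its sums over parts of blocks are uniformly bounded.
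Hence $\sup_{s\leq t}\sum_{j=s}^{t-1}k_j<\infty$.

\textit{Step 4: conclusion.}
By \eqref{eq:Z} and \eqref{eq:R},
\[
E_t(Z_{t+1})\leq(e^{k_t}+Cr_t)Z_t+Cr_t-(\e\al_tZ_t+c\beta_tF_t).
\]
Lemma \ref{lem:RS} shows that $\sum(\al_tZ_t+\beta_tF_t)<\infty$ almost surely,
which implies \eqref{eq:energy}.
Since $\sum\al_t=\infty$, we have $\liminf Z_t=0$.
Hence $Z_t\to0$ and $u_t\to0$ almost surely.

\medskip\noindent
\textbf{Statement 2 implies Statement 3.}
Fix $N$, take $K,\delta,\pi$ from Lemma \ref{lem:amp}, and fix $\mu$ with
$\operatorname{Re}\mu=-\delta$.
By hypothesis, the output $Y_t$ of every run is almost surely bounded.
We show that the following three quantities are finite:
\begin{align*}
T_0(\mu)&:=\sup_t|P^S_{0,t}|,\\
T_1(\mu)&:=\sup_t\sum_{s<t}\big(\al_sB_{s,S}|P^S_{s+1,t}|+\beta_sB_{s,F}|P^F_{s+1,t}|\big),\\
T_2(\mu)&:=\sum_s\Big(\sup_{t>s}|\al_sM_{s,S}P^S_{s+1,t}|^2
+\sup_{t>s}|\beta_sM_{s,F}P^F_{s+1,t}|^2\Big).
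\end{align*}
For $T_0$, use the error-free run from $(1,0)$.
For the others, start from $(0,0)$, so that by linearity
\begin{equation}\label{eq:super}
Y_t=\sum_{s<t}\big[\al_sP^S_{s+1,t}(x_s+\xi_{s+1})-\beta_sP^F_{s+1,t}(w_s+\zeta_{s+1})\big].
\end{equation}

\textit{Biases.}
Take $\xi=\zeta=0$, $x_s=B_{s,S}\sigma_s$ and $w_s=B_{s,F}\sigma'_s$, where
$(\sigma,\sigma')$ is a pair of deterministic complex sequences bounded by $1$.
Then \eqref{eq:super} defines a pointwise bounded family of continuous linear
functionals on $\ell_\infty\times\ell_\infty$.
The supremum of their norms is $T_1(\mu)$.
It is finite by the uniform boundedness principle.

\textit{Variances.}
Suppose the slow part of $T_2(\mu)$ is infinite; the fast part is treated
identically.
Set all errors other than $\xi$ to zero.
If the term with index $s$ is infinite, then the single error
$\xi_{s+1}=\pm M_{s,S}$, with a fair sign, makes $Y_t$ unbounded.

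Otherwise we use the classical device of rare large errors.
Choose $t_s>s$ so that $d_s:=|\al_sM_{s,S}P^S_{s+1,t_s}|$ satisfies
$\sum d_s^2=\infty$.
Let $L_s^2:=1+\sum_{k\leq s}d_k^2$ and $\tau_s:=d_s^2/L_s^2$.
Then $L_s\to\infty$, and $\sum\tau_s=\infty$ by the Abel-Dini theorem.
Let $I_s$ be Bernoulli with mean $\tau_s$ and let $\varepsilon_s$ be a fair sign,
all independent.
Put
\[
\xi_{s+1}:=M_{s,S}\,\tau_s^{-1/2}I_s\varepsilon_s ,
\]
or zero if $\tau_s=0$.
These errors satisfy (N2).
By the Borel-Cantelli lemma, $I_s=1$ infinitely often almost surely.
Condition on the entire sequence $\{I_s\}$.
If $I_s=1$, the term of $Y_{t_s}$ that contains $\varepsilon_s$ has modulus $L_s$.
Whatever the other signs are, at least one value of $\varepsilon_s$ therefore
gives $|Y_{t_s}|\geq L_s$.
Thus $\sup_t|Y_t|\geq L_s$ with conditional probability at least $1/2$, for
infinitely many $s$.
It follows that $\sup_t|Y_t|=\infty$ with probability at least $1/2$, a
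contradiction.

\textit{Integration over $\mu$.}
The Borel function $T_0+T_1+T_2$ is finite on the whole line.
So it is bounded on some Borel set $\mathcal E$ with
$\pi(\mathcal E)\geq1-\delta/4$.
By Lemma \ref{lem:amp}, for all $s\leq t$ and $j=1,2$,
\[
\int_{\mathcal E}|P^S_{s,t}|^j\,d\pi\geq\frac{\delta}{36}\Gamma_{s,t}(N)^j,\quad
\int_{\mathcal E}|P^F_{s,t}|^j\,d\pi\geq\frac{\delta}{36}p_s^{2j}\,\Gamma_{s,t}(N)^j .
\]
Integrate $T_0,T_1,T_2$ over $\mathcal E$, and bound the integral of each supremum
from below by the supremum of the integrals.
This gives
\[
G_0(N)<\infty,\quad\sup_t\sum_{s<t}b_s(2)\Gamma_{s+1,t}(N)<\infty,\quad
\sum_sv_s(4)G_{s+1}(N)^2<\infty .
\]
Since $N$ is arbitrary and $G_s(N)\geq1$, Lemma \ref{lem:power} yields
Statement 3. \qed

\subsubsection{Proof of Theorem \ref{thm:bv}}

Here $b_s=0$ and $v_s=O(s^{-2b})$ with $2b>1$, so \eqref{eq:sum} and (C1) hold.
By \eqref{eq:Gamma}, (L) says that $\log G_s(N)=o(\log s)$ for every $N$.
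This implies (C0) and (C2).
Conversely, for every $j\geq1$, \eqref{eq:Gprop} and (C2) give
\[
G_{s+1}(N)^j\leq G_{s+1}(jN)=O(\al_s^{-2})=O(s^{2m}).
\]
Hence $\limsup_s\log G_s(N)/\log s\leq2m/j$ for every $j$, which is (L). \qed

\subsubsection{Proof of Theorem \ref{thm:unif}}

We prove Items 1 and 2 together, taking $\eta=a_0=0$ for Item 1.
The sequences $p_t$ and $G_t$ need not be adapted now, so we build the weight from
$q_t$.
Choose $\e>0$ with $a:=a_0+2\e<\kappa$, and take $c,C$ from \eqref{eq:step2}.
Define
\[
J:=(C+2a+1)/c,\quad K:=cJ(J+1),\quad\om(q):=1+ce^{-Jq}\in[1,2].
\]
For $q\in[0,1]$, we have
\[
-q\,\om'(q)\leq c/e,\quad(1-q)\,\om'(q)\leq-cJ+Kq ,
\]
the latter because $(1-q)e^{-Jq}\geq1-(J+1)q$.
By \eqref{eq:qrec},
\[
q_{t+1}-q_t=\frac{\al_t(1-q_t)-\beta_tq_t}{1+\al_t}.
\]
Taylor's formula therefore gives, for some constant $C_3$,
\[
\om(q_{t+1})\leq\om(q_t)-cJ\al_t+K\al_tq_t+(c/e)\beta_t+C_3(\al_t+\beta_t)^2 .
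\]
Decrease $\bar h$ so that $C_3\bar h\leq c/10$.
The last term is then at most $\al_t+c\beta_t/10+C_3\chi_t$.
Since $1\leq\om\leq2$ and $1/e+1/10<1/2$, it follows that
\[
\om(q_{t+1})(1-c\beta_t)+C\al_t\leq
\om(q_t)(1-a\al_t+K\al_tq_t)-\tfrac c2\beta_t+C_3\chi_t .
\]
Let $W_t:=S_t+\om(q_t)F_t\geq U_t$.
Because $q_{t+1}$ is $\F_t$-measurable, \eqref{eq:step2} gives
\begin{align*}
E_t(W_{t+1})\leq{}&(1-a\al_t+K\al_tq_t)W_t-\tfrac c2\beta_tF_t\\
&+C_4\big[b_t(\sqrt{W_t}+W_t)+(b_t^2+v_t)(1+W_t)+\chi_tW_t\big].
\end{align*}
Now let $Z_t:=(t+1)^\eta W_t$.
Multiplying by $(t+2)^\eta$ and using $\sqrt{Z_t}\leq1+Z_t$, we get
\[
E_t(Z_{t+1})\leq(e^{k_t}+r_t)Z_t+r_t-\big(\e\al_tZ_t+\tfrac c2\beta_tF_t\big),
\]
where
\begin{align*}
k_t&:=\Big(\eta\log\frac{t+2}{t+1}-a_0\al_t\Big)+\al_t(Kq_t-\e),\\
r_t&:=C_5\big[(t+1)^{\eta/2}b_t+(t+1)^\eta(b_t^2+v_t)+\chi_t\big].
\end{align*}
Almost surely, $r_t$ is summable.
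The sums of $k_t$ over intervals are almost surely bounded above, by
\eqref{eq:rate}, (U) and Lemma \ref{lem:lag}(a).
As in Step 4 above, Lemma \ref{lem:RS} gives \eqref{eq:energy} and $Z_t\to0$.

It remains to prove Item 3.
If (C0) fails for some $N$, apply Theorem \ref{thm:main} with zero error bounds.
Otherwise, since (U) fails, there is an $N$ for which $G_s(N)$ is finite but
unbounded in $s$.
By \eqref{eq:Gprop}, $G_{s+1}(N)=G_s(N)$ whenever $\al_s=0$.
Hence there are times $s_1<s_2<\cdots$ with $\al_{s_j}>0$ and
$G_{s_j+1}(N)\geq4^j$.
Set either $\al_{s_j}B_{s_j,S}=2^{-j}$ for all $j$, or
$\al_{s_j}^2M_{s_j,S}^2=2^{-j}$ for all $j$, and set all other bounds to zero.
Then \eqref{eq:sum} holds, while (C1) fails in the first case and (C2) in the
second.
Theorem \ref{thm:main} supplies the required run. \qed

\subsubsection{Proof of Theorem \ref{thm:weak}}

Statement 1 clearly implies Statement 2.

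\medskip\noindent
\textbf{Statement 3 implies Statement 1.}
Divide time into consecutive blocks $I_n=[t_n,t_{n+1})$ such that
$\bar\al_n:=\sum_{I_n}\al_t$ and $\bar\beta_n:=\sum_{I_n}\beta_t$ satisfy
$1\leq\bar\al_n+\bar\beta_n\leq2$.
For $k\in I_n$, \eqref{eq:p} gives $p_{k+1}\geq e^{-4}\sum_{j\in I_n,\,j>k}\al_j$.
Consequently
\begin{equation}\label{eq:blocks}
\sum_n\bar\al_n^2\leq\sum_t\al_t^2+2e^4\Lambda_{0,\infty}<\infty .
\end{equation}
Discard finitely many blocks, so that $\bar\beta_n\geq1/2$ and $\chi_t=0$.
Take $c,C$ from \eqref{eq:step1}.
For $t_n\leq t\leq t_{n+1}$, define
\[
\om_t:=\frac32+\frac c4\sum_{k=t_n}^{t-1}
\Big(\frac{\beta_k}{\bar\beta_n}-\frac{\al_k}{\bar\al_n}\Big)
\]
if $\bar\al_n>0$, and $\om_t:=3/2$ otherwise.
Then $\om_t\in[1,2]$, and $\om_t=3/2$ at both ends of every block.
If $t\in I_n$ and $\bar\al_n>0$, we have
\[
C\al_t\sqrt{U_tF_t}\leq\frac{2C^2}{c}\al_t\bar\al_nU_t+\frac{c\al_t}{8\bar\al_n}F_t,
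\quad
\om_{t+1}(1-c\beta_t)+\frac{c\al_t}{8\bar\al_n}\leq\om_t-\frac{c}{16}\al_t .
\]
Hence, by \eqref{eq:step1} with $\om=\om_{t+1}$, the process $W_t:=S_t+\om_tF_t$
satisfies
\[
E_t(W_{t+1})\leq(1+r_t)W_t+r_t-\al_t\big(\psi(\bth_t)+\tfrac{c}{16}F_t\big),
\]
where $r_t:=C_6(\al_t\bar\al_n+\al_t^2+b_t+b_t^2+v_t)$.
This also holds when $\bar\al_n=0$, since then $\al_t=0$.
By \eqref{eq:blocks}, $\sum r_t<\infty$.

By Theorem \ref{thm:RS}, almost surely $W_t$ converges, and
$\psi(\bth_t)+F_t\to0$ along a subsequence.
Now $\bth_t$ is bounded, and $\psi$ is continuous and positive away from $\bz$.
So $\bth_t\to\bz$ along this subsequence.
The limit of $W_t$ is therefore zero.

\medskip\noindent
\textbf{Statement 2 implies Statement 3.}
Suppose $\Lambda_{0,t}\to\infty$.
We construct a system in which one slow coordinate rotates, and another
accumulates the resulting tracking error.
Define
\[
L:=\exp\Big(\sum_t\al_t^2\Big),\quad
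\ell_t:=\frac{(\Lambda_{0,t}-8L^2)^+}{24L},\quad
D(x):=\sum_{j=1}^\infty\frac{2^{-j-1}(1-x/j)^+}{1+\#\{t:\ell_t<j\}} .
\]
Since $\ell_t\to\infty$, the function $D:[0,\infty)\to(0,1/2]$ is well defined.
It is nonincreasing, and $\sum_tD(\ell_t)\leq1/2$.
Moreover $\bth\mapsto D(\nm{\bth})\bth$ is globally Lipschitz, because each map
$\bth\mapsto(1-\nm{\bth}/j)^+\bth$ is $2$-Lipschitz.

For $\bth=(\sigma,\tau)\in\Cx\times\R$ and $\phi\in\Cx$, let
\[
\f(\bth,\phi):=\big(\mathrm{i}\sigma,\,|\sigma-\phi|\big)-D(\nm{\bth})\bth,\quad
g(\bth,\phi):=\sigma-\phi .
\]
This system is weakly admissible, with $\lambda(\bth)=\sigma$,
$V_F=|\phi-\sigma|^2$, $V_S=\nm{\bth}^2$ and $\psi=2D(\nm{\bth})\nm{\bth}^2$.
Run it without errors from $\sigma_0=\phi_0=1$ and $\tau_0=0$.
With $D_k:=D(\nm{\bth_k})$, $\mu_k:=\mathrm{i}-D_k$ and $\Delta_k:=\sigma_k-\phi_k$,
the iterations are
\begin{gather*}
\sigma_{k+1}=(1+\al_k\mu_k)\sigma_k,\quad
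\Delta_{k+1}=(1-\beta_k)\Delta_k+\al_k\mu_k\sigma_k,\\
\tau_{k+1}=(1-\al_kD_k)\tau_k+\al_k|\Delta_k| .
\end{gather*}
Since $|1+\al_k\mu_k|^2\leq1+\al_k^2$, we have $|\sigma_k|\leq L$, and hence also
$|\phi_k|\leq L$.
Let $X_k:=\operatorname{Im}(\Delta_k\overline{\sigma_k})$.
Then $X_0=0$ and $|X_k|\leq L|\Delta_k|\leq2L^2$.
Using $\operatorname{Im}\mu_k=1$ and $|\mu_k|\leq2$, we find that
\[
X_{k+1}\geq(1-\beta_k)X_k+\al_k|\sigma_k|^2-2L\al_k|\Delta_k| .
\]
Multiply by $p_{k+1}$, and use $(1-\beta_k)p_{k+1}=p_k-\al_k(1-p_k)$.
This gives
\[
p_{k+1}X_{k+1}\geq p_kX_k+\al_kp_{k+1}|\sigma_k|^2-3L\al_k|\Delta_k| ,
\]
and after summation,
\begin{equation}\label{eq:track}
3L\sum_{k<t}\al_k|\Delta_k|\geq\sum_{k<t}\al_kp_{k+1}|\sigma_k|^2-2L^2 .
\end{equation}

We now prove by induction that $\tau_t\geq\ell_t$.
This is true at $t=0$.
Suppose it is true for all $k<t$.
Then $\sum_{k<t}D_k\leq\sum_kD(\ell_k)\leq1/2$.
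So every product of factors $1-\al_kD_k$ with distinct indices $k<t$ is at least
$1/2$.
It follows that $|\sigma_k|\geq1/2$ for $k\leq t$, and that
$\tau_t\geq\frac12\sum_{k<t}\al_k|\Delta_k|$.
By \eqref{eq:track}, $\tau_t\geq\ell_t$.
Thus $\tau_t\to\infty$, and Statement 2 fails. \qed

\section{Conclusions}

We have replaced the ratio condition $\al_t/\beta_t\to0$ in the convergence
theorem of \cite{MV26} by a necessary and sufficient condition.
The relevant quantity is the lag accumulated on the slow clock.
If the slow subsystem is exponentially stable, the ratio condition is stronger
than necessary, and the size of the errors determines how much lag can be
tolerated.
If the slow subsystem only has a strict Lyapunov function of quadratic growth,
the ratio condition is not enough, and the accumulated lag must be finite.

Some questions remain open.
The summability of the biases in \eqref{eq:sum} is a standing assumption here, and
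we do not claim that it is necessary.
The necessity of (C2) relies on errors with only a uniform bound on their second
moments, so the exact condition for light-tailed errors may be weaker.
It would also be of interest to treat Markovian noise, and fast subsystems that
are not exponentially stable.

\end{document}
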